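# Server-Side Aggregation Can Hurt Split Federated Learning under Sensing Failures: A Sharp Worst-Case Law for Identical Data and Exact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split federated learning (SFL) with unmanned aerial vehicles (UAVs), a UAV skips its update whenever sensing fails. Client-side models are aggregated every $I$ rounds. Server-side models are usually aggregated every round, because this costs no radio traffic. We show that this choice can destroy almost all of the benefit of local rounds. We consider bounded smooth nonconvex losses, identical data, exact gradients and a constant learning rate. A fixed number of UAVs sense independently, with success probabilities within a relative tolerance $\delta$ of a fixed $q\in(0,1)$. Let the server aggregate every $J$ rounds, where $J$ divides $I$, and put $\nu=\delta+I^{-1/2}$. After $R$ client-side aggregations, the optimally tuned worst-case average squared gradient norm is proportional to $1/(RS)$ for a gain $S$. As $\nu\to0$, we prove that $S=(1+o(1))\frac{I}{I-J}\ln\frac1\nu$ for every $J<I$, whereas $S=\Theta(1/\nu)$ for $J=I$. One extra server-side aggregation per cycle therefore reduces the worst-case gain to the order of its logarithm. The cause is a sharp learning-rate threshold, above which aggregation can repeatedly return the loss to exactly its initial value.

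**Index Terms.** Split federated learning, unmanned aerial vehicle, sensing failure, nonconvex optimization, lower bound.

## I. Introduction

UAVs that learn from their own radar measurements have little computing power, and they obtain data only when sensing succeeds. Hou *et al.* [1] address both difficulties with SFLSC3, a framework based on SFL [2]. Each UAV trains the first layers of a model, and an edge server trains the rest. The server-side models are averaged in every round and the client-side models every $I$ rounds. The UAVs are positioned to have equal sensing probabilities.

The design in [1] rests on a convergence bound with a drift term proportional to $\eta^2I^2$, where $\eta$ is the learning rate. This term survives even when the data are identical and the gradients exact. One might suspect that it is then an artifact of the proof, since the UAVs differ only in which rounds they skip. One might also expect that averaging the server-side models can only bring the UAVs closer.

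We determine how far the bound can be improved in this setting, and find that both expectations fail. The drift term can be removed up to a sharp threshold, but not beyond it. Moreover, it is the server-side averaging that makes this threshold so low.

### A. Related Works

The sensing model and the equal-probability deployment in [1] follow Tang *et al.* [4]. Lin *et al.* [3] obtained an $\eta^2I^2$ drift bound for SFL and argued that server-side models should always be synchronized. Wei *et al.* [6] extended this type of bound to communication failures. Han *et al.* [5] allowed different aggregation intervals on the two sides. Their nonconvex guarantees require a learning rate inversely proportional to the longer interval, so they do not certify a gain that grows with $I$. All of these results are upper bounds.

When both sides are aggregated together, SFL with one server-side copy per client reproduces federated averaging [5], [7]. Liang *et al.* [8] showed that the split point can matter even for identical data when the server processes clients sequentially. That is a different protocol from the parallel one considered here.

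The lower bounds for local SGD in [9]–[11] obtain their drift from gradient noise or heterogeneous data. The objective inconsistency caused by unequal step counts [12] also requires heterogeneous data. Neither source is present in our examples.

Our proofs use several known ideas: analysis of the averaged iterate [13], the expansion bound for a gradient step [14], amplification of perturbations near a saddle [15], and chains of gated coordinates [16]. The new ingredient is a loss on which server-side averaging turns timing differences into unstable perturbations of opposite signs.

### B. Contributions

The following results assume identical data, exact gradients, a constant learning rate and independent sensing. The number of UAVs and the nominal sensing probability are fixed, and $\nu$ is small.

- We locate the learning-rate threshold, including its leading constant, for every server-side interval $J<I$ dividing $I$. Below it, the drift term disappears. Above it, a bounded smooth loss makes training stagnate.
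- We determine the optimally tuned worst-case error up to a factor $1+o(1)$ for all such $J$. With equal sensing probabilities, the gain of SFLSC3 is $(\frac12+o(1))\ln I$, against $\Theta(\sqrt I)$ when server-side aggregation is deferred.
- For equal sensing probabilities, we derive the corresponding limits on training delay when model uploads are expensive and the target error is small.

Section II describes the model, and Section III states the convergence results. Section IV treats delay, Section V discusses scope, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

There are $M\ge2$ UAVs and one server. A model $w=(w_c,w_s)$ has a client-side part and a server-side part. UAV $m$ is associated with a copy $w_m^t$, initialized at $w_m^0=0$.

### A. Split Federated Learning Model

Fix positive integers $J$ and $I$ such that $J$ divides $I$. Round $t=0,1,\dots$ has four steps.

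*1) Sensing:* UAV $m$ draws $\alpha_m^t\sim\mathrm{Bernoulli}(q_m)$, independently over $m$ and $t$.

*2) Split training:* Both parts of copy $m$ are updated by
$$w_m\leftarrow w_m^t-\eta\,\alpha_m^t\nabla\mathcal L(w_m^t).$$

*3) Server-side aggregation:* If $J$ divides $t+1$, the server-side parts are replaced by their mean.

*4) Client-side aggregation:* If $I$ divides $t+1$, the client-side parts are replaced by their mean.

The result is $w_m^{t+1}$. We write $w^t=\frac1M\sum_mw_m^t$ and use a bar for other averages over UAVs. Training lasts $R$ *cycles* of $I$ rounds, or $N=RI$ rounds in total.

SFLSC3 is the case $J=1$. We call $J=I$ the *deferred* schedule. Radio traffic and onboard computation do not depend on $J$.

### B. Deployment Model

Fix $q\in(0,1)$ and let $\delta\in[0,\frac12]$. A deployment is *admissible* if $(1-\delta)q\le q_m\le q$ for all $m$. The equal-probability constraint of [1] is $\delta=0$, and positive $\delta$ allows for positioning error. The relative mismatch between the UAVs' success counts in a cycle is measured by
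$$\nu=\delta+I^{-1/2}.$$

### C. Delay Model

For a fixed split point, batch size and deployment, the delay objective of [1] has the form $R(IT_{\rm rd}+T_{\rm par})$. Here $T_{\rm rd}$ is the expected cost of a round, and $T_{\rm par}$ is the cost of uploading the client-side models.

## III. Convergence Analysis

### A. Basic Assumptions

**Assumption 1.** *All UAVs have the same loss $\mathcal L$, and successful sensing yields its exact gradient.*

**Assumption 2.** *The gradient of $\mathcal L$ is $\beta$-Lipschitz, and $0\le\mathcal L\le\vartheta$.*

Let $\mathcal F$ be the class of such losses, with arbitrary positive dimensions on the two sides. Each satisfies $\|\nabla\mathcal L\|^2\le2\beta\vartheta$. Hence all four assumptions of [1] hold, with zero variance and zero heterogeneity.

As in [1], the *error* of a run is $\frac1N\sum_{t<N}\mathbb E\|\nabla\mathcal L(w^t)\|^2$. Let $\mathrm{Err}(\eta)$ be its supremum over $\mathcal F$ and all admissible deployments. Define the *gain* $S$ by
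$$\inf_{\eta>0}\mathrm{Err}(\eta)=\frac{\beta\vartheta}{R\,S}.$$
If sensing never failed, every schedule would be gradient descent, and we would have $S\ge I/2$.

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $M$, $q$ and, where present, a slack parameter $\epsilon$.

### B. Key Lemmas

Define
$$V_t=\frac1M\sum_m\mathbb E\|w_m^t-w^t\|^2,\qquad E_t=\frac1M\sum_m\mathbb E\|\nabla\mathcal L(w_m^t)\|^2 .$$

**Lemma 1.** *Under Assumptions 1 and 2, let the deployment be admissible and let $h=\beta\eta\le1$. Then $\beta^2\sum_{t<N}V_t\le\kappa\sum_{t<N}E_t$, where*
$$\kappa=\begin{cases}2(\nu hI)^2,&J=I,\\ 17(\nu hI)^2(1+hI)\,e^{2hq(I-J)},&J<I.\end{cases}$$

*Proof.* See Appendix A.

**Lemma 2.** *In the setting of Lemma 1, if $\delta+2\sqrt\kappa+2h<1$, then*
$$\mathrm{Err}(\eta)\le\frac{\vartheta}{\eta qN\,(1-\delta-2\sqrt\kappa-2h)} .$$

*Proof.* See Appendix B.

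To see that the exponential in Lemma 1 is necessary, take a client-side scalar $x$, a server-side scalar $y$, and the loss
$$\Gamma_0(x,y)=-\theta x-y-\psi(x-\theta y),$$
where $\psi(0)=0$ and $\psi'(u)=\max\{-1,\min\{u,1\}\}$.

This loss has a sloping ridge along $x=\theta y$. Without aggregation, every UAV stays on the ridge, whichever rounds it skips. Averaging $y$ alone pushes the leading UAVs off one side and the lagging UAVs off the other.

**Lemma 3.** *Fix $\epsilon\in(0,1]$, and put $\zeta=\epsilon/8$ and $\gamma=\zeta/(20M)$. Let $q_1=(1-\delta)q$ and $q_m=q$ for $m\ge2$. Suppose that $J<I$, that $h,\nu\le c$, and that*
$$hq(I-J)\ge(1+\epsilon)\ln(1/\nu).$$
*Put $T=hqI$ and $\omega=\delta+\sqrt h$. There is $\theta\in(0,e^{-\zeta T}]$ such that one cycle on $\Gamma_0$ with learning rate $h$ has the following property. With probability at least $1-C\omega^\gamma$, there are signs $s_m\in\{-1,1\}$, not all equal, for which*
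$$\left|\frac{x_m^t}{T}-s_m\Big(\frac tI-1+\zeta\Big)_+\right|\le7\gamma,\qquad\left|\frac{y_m^t}{T}-\frac tI\right|\le\gamma \tag{1}$$
*for all $m$ and $0\le t\le I$. At $t=I$, the values are taken before client-side aggregation.*

*Proof.* See Appendix C.

### C. Main Results

By (1), the averaged model ends the cycle far from every UAV's path. We can therefore raise the loss there without changing those paths.

**Theorem 1.** *For each $\epsilon\in(0,1]$ there are $c,C>0$ with the following property. Suppose that $J<I$, that $\nu,\beta\eta\le c$, and that*
$$\beta\eta q(I-J)\ge(1+\epsilon)\ln(1/\nu). \tag{2}$$
*For every $R$, there are an admissible deployment and a loss $\mathcal L\in\mathcal F$ in $3(R+1)$ variables such that, for each $r\le R$, with probability at least $1-Cr(\delta+\sqrt{\beta\eta})^c$,*
$$\mathcal L(w^t)=\mathcal L(w^0)\quad\text{and}\quad\|\nabla\mathcal L(w^t)\|^2\ge c\beta\vartheta$$
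*whenever $(i-c)I\le t\le iI$ for some $i\in\{1,\dots,r\}$.*

*Proof.* See Appendix D.

The conclusion covers all the aggregated models $w^I,\dots,w^{rI}$, so selecting the best of them does not help. Optimizing over all learning rates gives the following law.

**Theorem 2.** *Under Assumptions 1 and 2, fix $M\ge2$ and $q\in(0,1)$. As $\nu\to0$, uniformly over $R\ge1$ and over the divisors $J$ of $I$,*
$$S=\begin{cases}(1+o(1))\,\dfrac{I}{I-J}\,\ln\dfrac1\nu,&J<I,\\[2mm] \Theta(1/\nu),&J=I.\end{cases}$$
*In addition, $S\le7MI$ for all parameter values.*

*Proof.* See Appendix E.

A single extra aggregation at mid-cycle lowers the gain from order $1/\nu$ to about $2\ln(1/\nu)$. Aggregating in every round halves it again. The separation also occurs on a single instance with a single learning rate.

**Corollary 1.** *Let $J<I$, $\nu\le c$, $R\le\nu^{-c}$ and $\beta\eta=1/(8\nu I)$. For some admissible deployment and some $\mathcal L\in\mathcal F$, the error is at least $c\beta\vartheta$. Changing only $J$ to $I$ makes the error at most $16\nu\beta\vartheta/(qR)$.*

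*Proof.* Since $I\ge\nu^{-2}$, we have $\beta\eta\le\nu/8$ and $\delta+\sqrt{\beta\eta}\le2\sqrt\nu$. Also $\beta\eta q(I-J)\ge q/(16\nu)$, so Theorem 1 applies with $\epsilon=1$. For small enough $c$, its event with $r=R$ has probability at least $1/2$. The second claim is Lemma 2 with $\kappa=1/32$. ∎

## IV. Problem Formulation and Minimum Delay

For a target error $\varepsilon_0$, consider the delay problem with the true worst-case error in place of an upper bound:
$$\mathcal T=\min_{R,I,\eta}\ R\,(IT_{\rm rd}+T_{\rm par})\qquad\text{s.t.}\quad\mathrm{Err}(\eta)\le\varepsilon_0 .$$
No analysis valid on $\mathcal F$ can certify a smaller delay.

**Corollary 2.** *Under the assumptions of Theorem 2, let $\delta=0$, $\varrho=T_{\rm par}/T_{\rm rd}\to\infty$ and $\varepsilon_0\le\beta\vartheta/\varrho$. Then*
$$\mathcal T=\frac{\beta\vartheta\,T_{\rm par}}{\varepsilon_0}\times\begin{cases}(2+o(1))/\ln\varrho,&J=1,\\ \Theta(1/\sqrt\varrho),&J=I.\end{cases}$$

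*Proof.* Feasibility requires $R\ge\beta\vartheta/(\varepsilon_0S)$. The delay is therefore at least $\frac{\beta\vartheta T_{\rm rd}}{\varepsilon_0}\cdot\frac{I+\varrho}{S}$.

For $J=1$ and any $\epsilon>0$, Theorem 2 gives $S\le(\frac12+\epsilon)\ln I+C$ for all $I$. Treating $I\le\varrho$ and $I>\varrho$ separately yields
$$\frac{I+\varrho}{S}\ge\frac{\varrho}{(\frac12+\epsilon)\ln\varrho+C}.$$
For $J=I$, we have $S\le C\sqrt I$, so $(I+\varrho)/S\ge c\sqrt\varrho$.

By Theorem 2, the choices $I=\lceil\varrho/\ln\varrho\rceil$ and $I=\lceil\varrho\rceil$ match these two bounds, respectively. Rounding $R$ is negligible because $\beta\vartheta/(\varepsilon_0S)\ge\varrho/S\to\infty$. ∎

## V. Discussions

**Improving the existing bound.** Corollary 1 rules out any guarantee for SFLSC3, valid for all $\beta\eta\le c$, that consists of $O(\vartheta/(\eta N))$ plus terms vanishing with noise and heterogeneity. Our lower bounds also apply to every larger problem class containing $\mathcal F$.

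**Deployment precision.** In [1], sensing probabilities are equalized to limit the effect of heterogeneous data. Theorem 2 gives a reason that persists for identical data. With $J=1$, a large gain $S$ requires $\delta\le e^{-(1-o(1))S}$. With $J=I$, a tolerance of order $1/S$ and an interval of order $S^2$ suffice. The price is that the server keeps $M$ distinct copies throughout a cycle.

**Separate learning rates.** Using rates $\eta_c,\eta_s$ on the two sides does not evade the bound for $J<I$. Put $\eta=\min\{\eta_c,\eta_s\}$ and use the loss $\mathcal L(\sqrt{\eta/\eta_c}\,w_c,\sqrt{\eta/\eta_s}\,w_s)$, which lies in $\mathcal F$. The rescaled variables follow the single-rate recursion, and derivatives on the slower side are unchanged. Each example used for $J<I$ obtains its gradient bound from scalar coordinates that can be placed on that side.

**Limitations.** The results are asymptotic and concern the worst case. The hard losses depend on the training parameters and are not claimed to arise from a particular network. The upper bounds, and hence the advantage of deferring, require identical data and exact gradients. We do not treat varying learning rates or other aggregation rules.

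## VI. Conclusion

For identical data and exact gradients, sensing failures only change the speed at which each UAV follows a common path. Averaging part of the model turns this timing mismatch into a displacement that a nonconvex loss can amplify exponentially. With a constant learning rate and $\nu\to0$, the worst-case gain is asymptotic to $\frac{I}{I-J}\ln\frac1\nu$ when $J<I$. It is of order $1/\nu$ when both sides are aggregated together.

## Appendix A: Proof of Lemma 1

It suffices to treat one cycle, conditionally on its common starting point $z_0$. Number its rounds from zero and put $\mathcal E=\sum_{t<I}E_t$. Aggregation never increases $V_t$, and
$$V_t=\frac1{2M^2}\sum_{m,m'}\mathbb E\|w_m^t-w_{m'}^t\|^2. \tag{3}$$

*1) Up to the first aggregation.* Let $z_{k+1}=z_k-\eta\nabla\mathcal L(z_k)$. Before aggregation, a UAV with $k$ successes is at $z_k$. For $K_t\sim\mathrm{Bin}(t,p)$, define
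$$\mu_t(p)=\mathbb Ez_{K_t},\qquad B_t(p)=\mathbb E\|\nabla\mathcal L(z_{K_t})\|^2,\qquad A(p)=\sum_{t<J}B_t(p).$$

For a function $f$ of independent $\mathrm{Bernoulli}(p)$ variables, the Efron–Stein inequality [17] states that $\mathbb E\|f-\mathbb Ef\|^2\le p(1-p)\sum_i\mathbb E\|f|_{\alpha_i=1}-f|_{\alpha_i=0}\|^2$. Hence
$$\mathbb E\|z_{K_t}-\mu_t(p)\|^2\le\tfrac14\eta^2tB_{t-1}(p).$$
Also $\mu_t'(p)=t\,\mathbb E[z_{K_{t-1}+1}-z_{K_{t-1}}]$, so $\|\mu_t'(p)\|^2\le\eta^2t^2B_{t-1}(p)$.

For $q_m\le q_{m'}$ and $1\le t\le J$, independence and Cauchy–Schwarz now give
$$\mathbb E\|w_m^t-w_{m'}^t\|^2\le\frac{\eta^2t}4\big(B_{t-1}(q_m)+B_{t-1}(q_{m'})\big)+\eta^2t^2\delta\int_{q_m}^{q_{m'}}B_{t-1}(p)\,dp. \tag{4}$$

The quantity $pA(p)=\mathbb E\sum_{k<K_J}\|\nabla\mathcal L(z_k)\|^2$ is nondecreasing in $p$. Thus $A(p)\le2A(q_{m'})$ on the range of integration. Moreover, $\frac1M\sum_mA(q_m)\le\mathcal E$. Summing (4) and using (3), we obtain
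$$\sum_{t\le J}V_t\le\eta^2\Big(\frac J4+2\delta^2J^2\Big)\mathcal E\le2\eta^2\nu^2I^2\mathcal E. \tag{5}$$
This proves the case $J=I$.

Smoothness gives $B_{t+1}\le(1+h)^2B_t\le(1+3h)B_t$. Therefore
$$JB_{J-1}=A+\sum_{t\le J-2}(t+1)(B_{t+1}-B_t)\le(1+3hJ)A.$$
Inserting this in (4) at $t=J$ yields
$$V_J\le2\eta^2\nu^2I(1+3hI)\,\mathcal E. \tag{6}$$

*2) After the first aggregation.* With $g_m=\nabla\mathcal L(w_m^t)$, write the updated copy as
$$(w_m^t-\eta qg_m)+\eta(q-q_m)g_m-\eta(\alpha_m^t-q_m)g_m.$$
The first term expands pairwise distances by at most $1+hq$. The last has conditional mean zero. Young's inequality gives
$$V_{t+1}\le\Big(1+\frac1I\Big)(1+hq)^2V_t+\eta^2\Big((1+I)\delta^2+\frac14\Big)E_t .$$
The coefficient of $E_t$ is at most $2\eta^2\nu^2I$. Iterating from (6), we find for $J\le t<I$ that
$$V_t\le2e\,\eta^2\nu^2I(2+3hI)\,e^{2hq(I-J)}\mathcal E.$$
Summing over $t$ and adding (5) proves the lemma. ∎

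## Appendix B: Proof of Lemma 2

Let $D_t=\mathbb E\|\nabla\mathcal L(w^t)\|^2$. Aggregation preserves the mean, so $w^{t+1}=w^t-\frac\eta M\sum_m\alpha_m^t\nabla\mathcal L(w_m^t)$. Smoothness and Cauchy–Schwarz give
$$\mathbb E\mathcal L(w^t)-\mathbb E\mathcal L(w^{t+1})\ge\eta q\Big[(1-\delta)D_t-\beta\sqrt{D_tV_t}-\frac h2E_t\Big].$$
We have $E_t\le2D_t+2\beta^2V_t$ and $\kappa<1/4$. Lemma 1 therefore implies $\sum E_t\le4\sum D_t$ and $\beta^2\sum V_t\le4\kappa\sum D_t$. Summing over $t<N$ yields
$$\vartheta\ge\eta q\,(1-\delta-2\sqrt\kappa-2h)\sum_{t<N}D_t .\qquad∎$$

## Appendix C: Proof of Lemma 3

Here $o(\cdot)$ refers to $\max\{h,\nu\}\to0$. The hypothesis gives $\nu\ge e^{-T}$, so $T\to\infty$. In particular $hI\ge1$, and hence $\omega\ge\nu$. Put
$$\tau=hI,\qquad t_1=\lceil(1-\zeta)I\rceil,\qquad a(t)=hq(t-J),$$
$$\theta=\nu^{-1}e^{-a(t_1)-3\gamma T},\qquad h'=h(1+\theta^2).$$
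Since $J\le I/2$, we have $hq(I-J)-\ln(1/\nu)\ge\epsilon T/4=2\zeta T$. It follows that $\theta\le e^{-\zeta T}$.

*1) The recursion.* Let $u_m^t=x_m^t-\theta y_m^t$. A local step adds $h\alpha_m^t(1-\theta\psi'(u_m^t))$ to $y_m$ and adds $h'\alpha_m^t\psi'(u_m^t)$ to $u_m$. In particular, $u_m^t=0$ for $t<J$.

The aggregation at time $jJ$ adds $\theta(y_m-\bar y)=\theta(k_m^j+\Delta_m^j)$ to $u_m$, where
$$k_m^j=h\sum_{t=(j-1)J}^{jJ-1}(\alpha_m^t-\bar\alpha^t),\qquad|\Delta_m^j|\le2\theta hJ\max_{m',\,t<jJ}|\psi'(u_{m'}^t)|. \tag{7}$$
Over the whole cycle, these jumps have total absolute size at most $2\theta\tau$. For $t\ge J$, define
$$\Pi_m(t)=\prod_{i=J}^{t-1}(1+h'\alpha_m^i),\qquad Z_m(t)=\sum_{1\le j\le t/J}\frac{k_m^j}{\Pi_m(jJ)}.$$

*2) Both signs occur.* We claim that, with probability at least $1-C\omega^\gamma$,
$$\text{the }Z_m(t_1)\text{ take both signs, and }|Z_m(t_1)|\ge\tfrac12\nu e^{-\gamma T}\text{ for all }m. \tag{8}$$
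Put
$$j_1=\lfloor t_1/J\rfloor,\quad\varphi=(1+h')^{-qJ},\quad W=\max\{J,1/h\},\quad\rho=h(\delta W+\sqrt W)\ge\omega.$$
We compare $Z_m(t_1)$ with $\xi_m=\sum_{j=1}^{j_1}\varphi^{j-1}k_m^j$. These variables satisfy $\sum_m\xi_m=0$.

Since $j_1J\ge3I/8$, we have $\varphi^{j_1}\le1/2$. Hence $\sum_j\varphi^{j-1}$ and $\sum_j\varphi^{2(j-1)}$ are both $\Theta(W/J)$. For our deployment, $|q_m-\bar q|=\Theta(\delta)$ for every $m$. Thus $|\mathbb E\xi_m|=\Theta(\delta hW)$, and $\xi_m$ has standard deviation $\Theta(h\sqrt W)$.

The variable $\xi_m$ is a sum of independent terms bounded by $h$. By the Berry–Esseen theorem, its distribution function is within $C/\sqrt W\le C\sqrt h$ of that of the Gaussian with the same mean and variance.

For a standard Gaussian $G$, $b\ge0$ and $\lambda\le1/2$,
$$\Pr\{|b+G|\le\lambda(b+1)\}\le2\lambda(b+1)e^{-(b-1)_+^2/8}\le C\lambda.$$
Consequently,
$$\Pr\{|\xi_m|\le\omega^\gamma\rho\}\le C\omega^\gamma. \tag{9}$$

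It remains to bound $Z_m(t_1)-\xi_m$. Fix $m$ and suppress that index. For $K\sim\mathrm{Bin}(t,q_m)$, the $L^4$ norms satisfy
$$\|(1+h')^{-K}\|_4\le e^{-cht},\qquad\|K-qt\|_4\le C(\delta t+\sqrt t).$$
The inequality $|e^{-a}-e^{-b}|\le|a-b|(e^{-a}+e^{-b})$ and Hölder's inequality give
$$\|(1+h')^{-K}-(1+h')^{-qt}\|_2\le Ch(\delta t+\sqrt t)e^{-cht}\le C\omega e^{-cht/2}. \tag{10}$$

Let $P_j=1/\Pi(jJ)$ and $d_j=P_j-\varphi^{j-1}$, so that $d_1=0$. For $j\ge2$, let $X_j=P_j/P_{j-1}$. Then $d_j=\varphi d_{j-1}+P_{j-1}(X_j-\varphi)$. With sums over $2\le j\le j_1$,
$$Z(t_1)-\xi=\sum\varphi d_{j-1}(k^j-\mathbb Ek^j)+\sum\varphi d_{j-1}\mathbb Ek^j+\sum P_{j-1}(X_j-\varphi)k^j .$$
The pair $(X_j,k^j)$ is independent of earlier windows. We use (10) together with
$$|\mathbb Ek^j|\le\delta hJ,\qquad\operatorname{Var}k^j\le h^2J,\qquad\sum_{j\ge0}e^{-chJj}\le CW/J.$$

- The first sum has orthogonal terms, so its $L^2$ norm is at most $C\omega h\sqrt W$.
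- The second has $L^1$ norm at most $C\omega\delta hW$.
- By Cauchy–Schwarz, the third has $L^1$ norm at most
$$C\frac WJh^2(\delta J+\sqrt J)^2e^{-chJ}\le C\max\{1,hJ\}(\delta^2hJ+h)e^{-chJ}\le C\omega^2.$$

Hence $\mathbb E|Z(t_1)-\xi|\le C\omega\rho$. By Markov's inequality, this difference exceeds $\omega^\gamma\rho/2$ with probability at most $C\omega^{1-\gamma}\le C\omega^\gamma$. Combining this with (9), with $\sum_m\xi_m=0$, and with $\omega^\gamma\rho\ge\nu e^{-\gamma T}$ proves (8).

*3) Amplification up to time $t_1$.* Let $n_m(t)=h\sum_{i<t}\alpha_m^i$ and $\Xi=\tau\nu^{1-\gamma}=o(T)$. By Kolmogorov's maximal inequality, with probability at least $1-M\nu^{2\gamma}/4$,
$$|n_m(t)-hqt|\le\Xi\qquad\text{for all }m\text{ and }t\le I. \tag{11}$$
Assume (8) and (11) from now on. Since $\ln(1+h')/h=1+o(1)$, we have
$$|\ln\Pi_m(t)-a(t)|\le\gamma T .$$

The partial sums of $k_m^j$ are at most $2\Xi$ in absolute value. The weights $1/\Pi_m(jJ)$ are positive, nonincreasing and at most 1. Abel summation therefore gives $|Z_m(t)|\le2\Xi$. Also $2\Xi+\nu\le\nu e^{2\gamma T}$ for large $T$.

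We show by induction that, for all $m$ and $t\le t_1$,
$$|u_m^t|\le U(t):=\theta\nu e^{a(t)+3\gamma T}\le1.$$
This is clear for $t<J$. If it holds before time $t\ge J$, then $\psi'(u)=u$ at all earlier steps. Solving the linear recursion and using (7) gives
$$\left|\frac{u_m^t}{\theta\Pi_m(t)}-Z_m(t)\right|\le\sum_{j\le t/J}\frac{2\theta hJ\,U(jJ)}{\Pi_m(jJ)}\le2\theta^2\tau\nu e^{4\gamma T}\le\nu e^{-\zeta T}. \tag{12}$$
Thus $|u_m^t|\le\theta e^{a(t)+\gamma T}(2\Xi+\nu)\le U(t)$, which closes the induction.

Let $s_m$ be the sign of $Z_m(t_1)$. From (8) and (12),
$$s_mu_m^{t_1}\ge\tfrac14e^{-5\gamma T}.$$

*4) Escape after time $t_1$.* Define $\hat u^{t_1}=\frac18e^{-5\gamma T}$ and $\hat u^{t+1}=\hat u^t+h'\alpha_m^t\psi'(\hat u^t)$. Since $\psi'$ is odd and nondecreasing, a local step cannot reduce a nonnegative gap $s_mu_m^t-\hat u^t$. All jumps together reduce it by at most $2\theta\tau\le\frac18e^{-5\gamma T}$. Hence $s_mu_m^t\ge\hat u^t$ for $t_1\le t\le I$.

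The positive sequence $\hat u$ reaches 1 before $n_m$ has advanced by $6\gamma T$. After that it gains $h'\ge h$ per success. Writing $\ell=n_m(t)-n_m(t_1)$, we obtain
$$\ell-6\gamma T\le s_mu_m^t\le1+(1+\theta^2)\ell+2\theta\tau.$$
By (11), $\ell=T(t/I-1+\zeta)+o(T)$.

Finally, for any $t\le I$, let $t'$ be the largest multiple of $J$ not exceeding $t$. Then $y_m^t$ is within $\theta\tau$ of $\bar n(t')+n_m(t)-n_m(t')$. Hence $|y_m^t-hqt|\le3\Xi+\theta\tau=o(T)$, and $x_m^t=u_m^t+o(T)$. Together with $|u_m^t|\le1$ for $t\le t_1$, these estimates prove (1). ∎

## Appendix D: Proof of Theorem 1

Replacing $\epsilon$ by $\epsilon/7$, we may assume that (2) holds with the factor $(1+\epsilon)^3$. Apply Lemma 3 with $h=\beta\eta/(1+\epsilon)^2$, and use its deployment and notation.

*1) One block.* Let $v=(x,y,z)$, with $y$ on the server side and $x,z$ on the client side. Define
$$\Gamma_1(v)=8T+\Gamma_0(x,y)+T\sin(z/\sqrt T).$$
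This function is $(1+\theta^2)$-smooth and has gradient norm $O(\sqrt T)$. It lies in $[0,16T]$ when $|x|,|y|\le3T$. Moreover,
$$\Gamma_1(0)=8T,\qquad\partial_z\Gamma_1(0)=\sqrt T. \tag{13}$$

Fix smooth functions $\chi,\chi_0:\mathbb R\to[0,1]$. Let $\chi$ vanish on $(-\infty,9\gamma]$ and equal 1 on $[11\gamma,\infty)$. Let $\chi_0$ equal 1 on $[-2,2]$ and vanish outside $[-3,3]$. Put
$$H(v)=\chi\Big(\frac{y-x}T-1+\zeta\Big)\,\chi\Big(\frac{y+x}T-1+\zeta\Big),$$
$$\Gamma(v)=(1-H(v))\,\chi_0(x/T)\,\chi_0(y/T)\,\Gamma_1(v).$$
The cutoff factors have first derivatives $O(1/T)$ and second derivatives $O(1/T^2)$. Hence $0\le\Gamma\le16T$, $\|\nabla\Gamma\|=O(\sqrt T)$, and $\Gamma$ is $(1+O(T^{-1/2}))$-smooth.

*2) The loss.* Define
$$F(v_1,\dots,v_{R+1})=\Gamma(v_1)+\sum_{i=1}^RH(v_i)\,\Gamma(v_{i+1}).$$
Its gradient is locally Lipschitz, and its Hessian is block tridiagonal almost everywhere. The diagonal blocks have norm at most $1+O(T^{-1/2})$, and the others have norm $O(T^{-1/2})$. Thus $F$ is $(1+\epsilon)$-smooth for large $T$, uniformly in $R$. Since $F\ge0$, we also have $\|\nabla F\|^2\le2(1+\epsilon)F$.

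To make the loss bounded, let $\sigma(0)=0$ and
$$\sigma'(a)=\min\Big\{1,\big(1+\epsilon-\epsilon\sqrt{a/(17T)}\big)_+\Big\}.$$
Then $\sigma(a)=a$ on $[0,17T]$, and $\sigma\le C_1T$ with $C_1=17(1+1/\epsilon)^2$. Almost everywhere, $\sigma'(a)+2a|\sigma''(a)|\le1+\epsilon$. By the chain rule, $\sigma\circ F$ is $(1+\epsilon)^2$-smooth. Set
$$\mathcal L(w)=\frac{\vartheta}{C_1T}\,\sigma(F(\lambda w)),\qquad\lambda^2=\frac{C_1T\beta}{(1+\epsilon)^2\vartheta}.$$
Then $\mathcal L\in\mathcal F$, and $\lambda w$ follows the protocol on $\sigma\circ F$ with learning rate $h$.

*3) The dynamics.* Put $\Phi(v)=(y-|x|)/T-1+\zeta$. Call a block *spent* if $\Phi>11\gamma$. Call it *free* if $\Phi<9\gamma$ and $|x|,|y|<2T$. The origin is free.

Near a spent block, $H=1$ and $\Gamma=0$. Near a free block, $H=0$ and $\Gamma=\Gamma_1$. If blocks $1,\dots,i-1$ are spent and the rest are free, it follows that
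$$\sigma\circ F=\Gamma_1(v_i)\quad\text{in a neighborhood of the point.} \tag{14}$$

Suppose that cycle $i$ starts with the earlier blocks spent and all others at the origin. Run the process of Lemma 3 with the sensing outcomes of this cycle, and suppose that (1) holds. Its local models satisfy $\Phi\le8\gamma$ and are free. By (14) and induction on the round, the actual coordinates $(x_i,y_i)$ coincide with that process, and no other block moves.

The signs in (1) are not all equal, so $|\bar s|\le1-2/M$. At local times $t\ge(1-\zeta/2)I$, block $i$ of the averaged model therefore satisfies
$$\Phi\ge\frac2M\cdot\frac\zeta2-8\gamma=12\gamma.$$
This block is spent, so (14) holds at the averaged model with index $i+1$ and $v_{i+1}=0$. By (13),
$$\mathcal L(w^t)=\mathcal L(0),\qquad\|\nabla\mathcal L(w^t)\|^2\ge\frac{\beta\vartheta}{(1+\epsilon)^2C_1}.$$
After aggregation, the next cycle starts in the required configuration. A union bound over $r$ cycles completes the proof. ∎

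## Appendix E: Proof of Theorem 2

Put $h=\beta\eta$ and fix $\epsilon\in(0,1)$. For $J<I$, put $S_0=\frac I{I-J}\ln\frac1\nu$, which lies between $\ln\frac1\nu$ and $2\ln\frac1\nu$. The scalar examples below use a client-side coordinate $z$ and are constant in the server-side part.

*1) Upper bounds on the error.* For $J<I$, choose $hqI=(1-\epsilon)S_0$. Then $h\to0$ and $\kappa=O(\nu^{2\epsilon}\ln^3(1/\nu))\to0$. Lemma 2 gives $S\ge(1-\epsilon-o(1))S_0$.

For $J=I$, choose $hI=1/(8\nu)$. Then $\kappa=1/32$, and Lemma 2 gives $S\ge q/(16\nu)$ for small $\nu$.

*2) Large learning rates.* Suppose that $h\ge2\pi M$. Take $\mathcal L(z)=\frac\vartheta2(1-\sin\lambda z)$, where
$$\eta\vartheta\lambda^2/2=2\pi M\lfloor h/(2\pi M)\rfloor.$$
Its smoothness constant $\vartheta\lambda^2/2$ lies in $[\beta/2,\beta]$.

From a point with $\lambda z\in2\pi\mathbb Z$, a successful step changes $\lambda z$ by a multiple of $2\pi M$. By induction, the local values of $\lambda z$ lie in $2\pi\mathbb Z$ and differ by multiples of $2\pi M$. Their mean therefore also lies in $2\pi\mathbb Z$. The error is $\vartheta^2\lambda^2/4\ge\beta\vartheta/4$. From now on, assume $h<2\pi M$.

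*3) A ramp.* For $0<g^2<\beta\vartheta$, let $\mathcal L'=-g$ on $[0,\ell]$, where $g\ell=\vartheta-g^2/\beta$. On each side, let $\mathcal L'$ return linearly to zero over a length $g/\beta$ and remain zero. The total drop is $\vartheta$, so a suitable additive constant puts $\mathcal L$ in $\mathcal F$.

The averaged iterates lie in $[0,\eta g\bar K]$, where $\bar K$ is the mean number of successes in $N$ rounds. Thus
$$\mathrm{Err}(\eta)\ge g^2\Pr\{\eta g^2\bar K\le\vartheta-g^2/\beta\}. \tag{15}$$
For $g^2=\beta\vartheta/(hN+1)$, the probability is 1. Together with step 2, this proves $S\le7MI$.

*4) The case $J<I$.* If $hqI\le(1+\epsilon)S_0$, take
$$g^2=\frac{(1-\epsilon)\beta\vartheta}{(1+\epsilon)RS_0}.$$
Then $\eta g^2qN\le(1-\epsilon)\vartheta$ and $g^2/\beta=o(\vartheta)$. By Chebyshev's inequality, $\bar K\le(1+\epsilon/2)qN$ with probability $1-o(1)$. Hence (15) gives $\mathrm{Err}(\eta)\ge(1-o(1))g^2$.

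If $hqI>(1+\epsilon)S_0$, apply Theorem 1 with smoothness $\beta'=\min\{\beta,c_1/\eta\}$, where $c_1$ is a sufficiently small constant. Condition (2) still holds. Indeed, if $\beta'\eta=c_1$, its left side is at least $c_1q/(2\nu^2)$.

We have $\beta'\ge c\beta$, and the event for $r=1$ has probability at least $1/2$. The first cycle alone gives $\mathrm{Err}(\eta)\ge c\beta\vartheta/R$, which exceeds $\beta\vartheta/(RS_0)$ for small $\nu$. Since $\epsilon$ is arbitrary, $S=(1+o(1))S_0$.

*5) The case $J=I$.* Use the deployment of Lemma 3, and put $\beta'=\min\{\beta,1/\eta\}\ge c\beta$. Take
$$\mathcal L(z)=\tfrac\vartheta2\big(1+\cos(\phi_0+\lambda z)\big),\qquad\vartheta\lambda^2/2=\beta'.$$
A successful step maps $\phi=\phi_0+\lambda z$ to $\phi+\beta'\eta\sin\phi$. This is an increasing bijection of $[0,\pi]$. Choose $\phi_0$ so that exactly $k=\lfloor qI/4\rfloor$ steps lead to $\pi/2$.

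Suppose that at time $t<I$, UAV 1 has at most $k$ successes and UAV 2 has at least $k$. Then $\bar\phi\in[\frac\pi{2M},\pi-\frac\pi{2M}]$, so $\|\nabla\mathcal L(w^t)\|^2\ge\beta'\vartheta/(2M^2)$.

For each integer $t\in[k/q,\ k/q_1+\sqrt I]$, the first count has mean at most $k+\sqrt I$, and the second has mean at least $k$. The counts are independent and have variances $\Theta(I)$. By the Berry–Esseen theorem, the event above has probability at least $c$.

There are at least $c\nu I$ such times, all smaller than $I$. Therefore $\mathrm{Err}(\eta)\ge c\nu\beta\vartheta/R$, and $S=O(1/\nu)$. ∎
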